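# The Wan–Yang–Yan Extraction Algorithm at Large Learning Rates: Stable Cycles and Sharp Limits on Extraction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wan, Yang and Yan proposed an unnormalized batch rule, with parameters $\eta a$ and $\eta b$, that extracts the most autocorrelated source of a mixture. Their invariant set requires $\eta a\le0.32$. We study how far their results extend, for linear autocorrelations and under their assumptions on the sources. The existence of an invariant set with nonempty interior needs no bound on $\eta a$. For every $\eta a\ge2$ and every such mixture of two or more sources, there are intervals of $\eta b$, arbitrarily close to zero, on which an open set of trajectories converges to cycles. Extraction does have a limit. Let $\mu=\eta a+2\eta b\rho_1$, where $\rho_1$ is the largest autocorrelation. The supremum of the values of $\mu$ that allow exact extraction from a set of positive measure is $2$. For large $\mu$, the best signal-to-interference ratio that a positive-measure set of bounded trajectories can sustain, over all sources and parameters, is $1+\Theta(1/\mu)$. For fixed $\eta a>2$, its upper limit as $\eta b\to0$ is exactly $1$, or 0 dB.**

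## I. Introduction

Blind source extraction recovers one signal of interest from a mixture without separating the others. Shi and Zhang [2] identified this signal by its generalized autocorrelation. Wan, Yang and Yan [1] replaced their norm constraint by a penalty, which removes the normalization step. For linear autocorrelations they found an invariant ball and studied convergence in it. Their conditions force the effective learning rate $\mu$ to be at most $0.98$. Similar analyses exist for Oja's rule [3] and for ICA rules, where larger rates produce chaos [4].

The rule of [1] is also gradient descent for a symmetric rank-one matrix approximation. With one source it is a cubic map, which passes through period doubling and chaos and then diverges for $\mu>2$ [5], [6]. In matrix factorization, period-two orbits beyond the first stability threshold have been studied in [7]–[9]. The results known to us on attractors of this recursion stop at the scalar endpoint $\mu=2$.

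This suggests that non-divergence and extraction end together. We show that they do not. Two sources can hold each other on a stable cycle when each alone would make the algorithm diverge from almost every start. With a suitably tuned $\eta b$, this happens for every $\eta a>2$. We then prove that almost no trajectory extracts the source exactly when $\mu>2$, and we bound the interference that remains. In two limits these bounds match our examples.

The closest constructions are the two-step oscillations between extreme eigenvectors found by Akaike [10] for steepest descent, and by Lu, Diakonikolas and Wang [11] for gradient descent on the sphere. The cycles of our Theorem 2 have that form. In those works a line search or a normalization keeps the iterates bounded, whereas here boundedness is the difficulty. Stable basins far beyond a stability threshold also occur in [12], where the cause is a non-Euclidean norm. Our proofs use standard devices of dynamics: inverse branches, weighted derivatives [13] and invariant cones.

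Section II fixes the notation, and Section III contains the results and proofs. Section IV gives a closed-form example, and Section V concludes.

## II. The algorithm

As in [1], the $n\ge2$ sources have zero mean and identity covariance, and
$$E\{s(k)s(k-\tau)^T\}=\operatorname{diag}(\rho_1,\dots,\rho_n),\qquad 1\ge\rho_1>\rho_2\ge\dots\ge\rho_n\ge0 .$$
These assumptions hold in every theorem below. The whitened observations are $x=Us$ with $U$ orthogonal, and the output is $y=w^Tx$. With $\alpha=\eta a>0$ and $\beta=\eta b>0$, algorithm (6) of [1] is
$$w(k+1)=w(k)+\alpha(1-\|w(k)\|^2)w(k)+\beta E\{y(k-\tau)x(k)+y(k)x(k-\tau)\}.\tag{1}$$

Put $u=\sqrt\alpha\,U^Tw$ and $h=\|u\|^2$. Let $D=\operatorname{diag}(d_j)$, where $d_j=1+\alpha+2\beta\rho_j$, and write $d=d_1=1+\mu$. A prime denotes the next iterate. Then (1) becomes
$$u'=F(u)=(D-h)u.\tag{2}$$
The squares $p_j=u_j^2$ satisfy
$$p_j'=(d_j-h)^2p_j,\qquad h=\textstyle\sum_jp_j.\tag{3}$$

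*Definition 1:* An invariant set of (2) is a compact set that $F$ maps into itself.

Every equilibrium forms such a set, so we look for invariant sets with nonempty interior.

*Definition 2:* The signal-to-interference ratio of the output is $\mathrm{SIR}=u_1^2/\sum_{j\ge2}u_j^2$. A trajectory *extracts exactly* if $\mathrm{SIR}(k)\to\infty$. The *sustainable ratio* $\sigma$ is the essential supremum of $\liminf_k\mathrm{SIR}(k)$ over the initial points with bounded trajectories. If these points have Lebesgue measure zero, we set $\sigma=0$.

Exact extraction does not require the weights to converge, so it is weaker than the conclusion of Theorem 3 in [1].

## III. Algorithm analysis

We first give a test for divergence and apply it to a single source.

*Lemma 1:* Every bounded trajectory satisfies $h(k)\le d+1$ for all $k$.

*Proof:* If $h>d+1$, then $h'\ge(h-d)^2h$, and $h$ grows at least geometrically from then on. ■

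Along a trajectory, define the tangent vectors
$$\xi(0)=u(0),\qquad \xi'=(D-h)\xi-2(u\cdot\xi)u.\tag{4}$$
Call $u(0)$ *expanding* if its trajectory is bounded and $\limsup_k\|\xi(k)\|^{1/k}>3$.

*Lemma 2:* Almost every trajectory contains no expanding point and no point with a zero coordinate.

*Proof:* Fix a unit vector $\hat u$ and a rational $\lambda>3$. Each coordinate $f$ of $t\mapsto F^k(t\hat u)$ is a polynomial with at most $3^k$ intervals of monotonicity. Hence the set where $|f|\le\sqrt{d+1}$ and $|df/dt|\ge\lambda^k$ has measure at most $2\sqrt{d+1}\,(3/\lambda)^k$. These bounds are summable, and $\xi(k)=t\,\frac{d}{dt}F^k(t\hat u)$. By Lemma 1, the Borel–Cantelli lemma and integration over $\hat u$, the expanding points form a null set.

The Jacobian determinant of $F$ is a polynomial that is nonzero at the origin. So preimages of null sets under $F$ are null, and both claims follow. ■

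For $d>3$ put $R=4d^3/27$, so that $d+1<4d/3<R$. The factorization $R-h(d-h)^2=(d-3h)^2(4d-3h)/27$ gives
$$(d-3h)^2(R-h)=\Big[d^2+\frac{3(d^2-9)h}{4d-3h}\Big]\big[R-h(d-h)^2\big],\qquad 0\le h<\frac{4d}{3}.\tag{5}$$

With a single source, $\xi'=(d-3h)\xi$ and $h'=h(d-h)^2$. By (5), the quantity $|\xi|/\sqrt{R-h}$ grows by a factor of at least $d>3$ at each step of a bounded trajectory. Lemma 2 recovers the known fact that almost every trajectory diverges. When $\alpha>2$, this applies to each source taken alone, whatever the value of $\beta$.

### A. Invariant sets

*Theorem 1:* Let $\alpha\ge2$, and let $N\ge3$ be an integer. There is a $\beta$ with
$$0<\beta\le\frac{(\alpha+1/2)^{-N}}{\rho_1-\rho_n}$$
for which (2) has an invariant set with nonempty interior, in which every trajectory converges to a cycle of period $2N+2$. This property persists under small changes of $(\alpha,\beta)$. At the stated $\beta$, the cycles satisfy
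$$1-3N(2/5)^N\le\mathrm{SIR}\le1 .$$
If $\rho_{n-1}>\rho_n$, they are asymptotically stable.

*Proof:* Coordinates with equal $d_j$ keep their ratios, so their squares can be added in (3). We may therefore assume $\rho_{n-1}>\rho_n$. We construct a cycle in the plane of the first and last sources. Its norm collapses in one step and regrows in $N$ steps.

*Step 1: existence.* For $(h_1,\dots,h_N,\delta)\in[0,\frac12]^N\times[0,1]$, put $\beta=\delta/(2(\rho_1-\rho_n))$. Then $d_1-d_n=\delta$ and $r:=d_n-\frac12\ge\frac52$. For $1\le k\le N$ define
$$A_k=\prod_{m=k}^N(d_1-h_m),\qquad B_k=\prod_{m=k}^N(d_n-h_m),\qquad h_0=d_n+\frac1{B_1},$$
$$P_0=\frac{h_0}{A_1+B_1}(B_1,A_1)^T,\qquad P_k=\Big(\frac{P_{0,1}}{A_k^2},\frac{P_{0,2}}{B_k^2}\Big)^T .$$
We have $h_0\le r+\frac12+r^{-3}\le r^2/2$. So the continuous map
$$h_k\mapsto P_{k,1}+P_{k,2},\qquad \delta\mapsto\frac1{A_1}+\frac1{B_1}$$
sends the box into itself. By Brouwer's theorem it has a fixed point. There $0<\delta\le2r^{-N}$, which gives the bound on $\beta$, and
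$$d_1-h_0=1/A_1,\qquad d_n-h_0=-1/B_1 .$$
Thus $P_0\to P_1\to\dots\to P_N\to P_0$ is a cycle of (3) in the coordinates $(p_1,p_n)$. In each round $u_n$ changes sign once, so the period in (2) is $2N+2$.

On this cycle $(B_1/A_1)^3\le\mathrm{SIR}\le1$, and $B_1/A_1\ge1-N\delta/r\ge1-N(2/5)^N$. Also $h_1<\dots<h_N$, and
$$\sum_{k=1}^Nh_k\le\frac{25}{21}\,\frac{h_0}{r^2},\qquad \sum_{k=1}^N\frac{2h_k}{r}<\frac12.\tag{6}$$

*Step 2: stability in the plane.* In the coordinates $(\log p_1,\log p_n)$, the Jacobian at $P_k$ is
$$M_k=I-2c_kP_k^T,\qquad c_k=\Big(\frac1{d_1-h_k},\frac1{d_n-h_k}\Big)^T.\tag{7}$$
Since $P_0\cdot c_0=0$, we have $\det M_0=1$. Let $G=M_N\cdots M_1$. For $k\ge1$ the numbers $t_k=2P_k\cdot c_k$ are positive, and their sum is below $\frac12$ by (6). Conjugation by $\operatorname{diag}(1,-1)$ makes these $M_k$ entrywise nonnegative. Therefore
$$\tfrac12<\det G=\prod_k(1-t_k)<1,\qquad \operatorname{tr}G\ge2-\sum_kt_k>\tfrac32.\tag{8}$$

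Next, $\operatorname{tr}(GM_0)=\operatorname{tr}G-\Gamma$ with $\Gamma=2P_0^TGc_0$. To estimate $\Gamma$, set
$$\zeta_1=\frac{\delta}{h_0}c_0=\Big(\frac1{P_{0,1}},-\frac1{P_{0,2}}\Big)^T,\qquad \zeta_{k+1}=M_k\zeta_k,\qquad \gamma_k=-P_k\cdot\zeta_k .$$
Then $\zeta_{k+1}=\zeta_k+2\gamma_kc_k$. With $g_k=B_k^{-2}-A_k^{-2}$, this yields
$$\gamma_k=g_k-2\sum_{1\le m<k}(P_k\cdot c_m)\gamma_m,\qquad \Gamma=\frac{4h_0}{\delta}\sum_{k=1}^N(P_0\cdot c_k)\gamma_k .$$

Write $g_k=B_k^{-2}(1-\prod_{m\ge k}\theta_m)$, where $\theta_m=(d_n-h_m)^2/(d_1-h_m)^2$ decreases with $m$. For $k<N$,
$$1-\prod_{m\ge k}\theta_m\le(1-\theta_k)+\Big(1-\prod_{m>k}\theta_m\Big)\le2\Big(1-\prod_{m>k}\theta_m\Big).$$
Hence $g_k\le2r^{-2}g_{k+1}\le\frac8{25}g_{k+1}$. Since $0<2P_k\cdot c_m\le\frac25$, induction gives $g_k/2\le\gamma_k\le g_k$.

We also have $2\delta/d_1^3\le g_N\le2\delta/r^3$, $\;h_0/d_1\le P_0\cdot c_k\le h_0/r$, and $d_1\le1.4r$. Consequently
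$$\frac{h_0^2}{r^4}<\frac{4h_0^2}{d_1^4}\le\Gamma\le\frac{25}{17}\cdot\frac{8h_0^2}{r^4}\le\frac{50}{17}<3.\tag{9}$$

Finally, $I-G=2\sum_{k\ge1}c_k\phi_k^T$, where $\phi_k^T=P_k^TM_{k-1}\cdots M_1$. By (6), $\|\phi_k\|_1\le h_k\prod_m(1+2h_m/r)\le2h_k$. So the first row of $I-G$ has $\ell_1$ norm at most $4r^{-1}\sum_{k\ge1}h_k$. The difference of its two rows has norm at most $4\delta r^{-2}\sum_{k\ge1}h_k$. Using (6) and $\delta\le2r^{-3}$, we obtain
$$|\det(I-G)|\le46\,h_0^2/r^{10}<h_0^2/r^4.\tag{10}$$

Let $\chi$ be the characteristic polynomial of $GM_0$. By (8)–(10), $0<\chi(0)<1$ and
$$\chi(1)=\det(I-G)+\Gamma>0,\qquad \chi(-1)=1+\operatorname{tr}G+\det G-\Gamma>0 .$$
Thus both roots lie in the open unit disc.

*Step 3: the other sources.* The Jacobian of (3) over one round is block triangular. Its remaining eigenvalues are $\pi(d_j)^2$ for $1<j<n$, where $\pi(\lambda)=\prod_{k=0}^N(\lambda-h_k)$. We have $\pi(d_1)=1$ and $\pi(d_n)=-1$. On $[h_0,d_1]$, $|\pi|$ increases. On $[d_n,h_0)$ it decreases, because its logarithmic derivative is at most $-B_1+N/r<0$. Hence $|\pi(d_j)|<1$.

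All multipliers of the cycle lie in the open unit disc. So it attracts a compact invariant neighborhood and persists under small changes of the parameters. ■

For large $N$, these values of $\beta$ satisfy the condition on $\eta b$ in [1]. The next construction uses one particular $\beta$ and gives a higher ratio.

*Theorem 2:* Let $\alpha>0$ be arbitrary and $\beta=1/(\rho_1-\rho_n)$. Then (2) has an invariant set with nonempty interior, and
$$\sigma\ge\frac{\mu+1}{\mu-1}.$$
Every $\mu>2$ occurs in this way when $\rho_n=0$.

*Proof:* Assume again that $\rho_{n-1}>\rho_n$. Now $d_1=\mu+1$ and $d_n=\mu-1$. So the points with $p_1+p_n=\mu$ and all other $p_j=0$ form a segment of fixed points of (3). By (7), the eigenvalues transverse to the segment are $1-2(p_1-p_n)$ and the numbers $(d_j-\mu)^2<1$ for $1<j<n$.

Take a point of the segment with $0<p_1-p_n<1$. Near it, in a suitable norm, the distance to the segment shrinks by a fixed factor at each step. The length of a step is at most a constant times that distance. Hence all trajectories starting close enough converge to nearby points of the segment. The closure of their union is the required invariant set. Letting $p_1-p_n\to1$ gives the bound on $\sigma$. If $\rho_n=0$, then $\mu=\alpha+2$. ■

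### B. Exact extraction

By Lemma 2, we may discard trajectories on which a coordinate vanishes. To prove $\sigma\le s$, it then suffices to show that every bounded trajectory with $\mathrm{SIR}(k)\ge s$ for all $k$ contains an expanding point.

For $j\ge2$ put
$$q_j=u_j/u_1,\qquad v_j=\xi_j/\xi_1,\qquad \omega=v-q .$$
Thus $\mathrm{SIR}=\|q\|^{-2}$ and $\omega(0)=0$. Also put
$$X=d-h,\qquad T=\operatorname{diag}\Big(\frac{d_j-h}{X}\Big)_{j\ge2},\qquad H=2u_1^2(1+q\cdot v)=2h+2u_1^2\,q\cdot\omega .$$
Substitution in (2) and (4) gives
$$q'=Tq,\qquad \xi_1'=(X-H)\xi_1,\qquad \omega'=\frac{XT\omega-H(q-q')}{X-H}.\tag{11}$$
The inductions below also show that $X-H\ne0$, so these quantities remain defined.

*Theorem 3:* If $\mu>2$, then $\sigma$ is bounded by a finite number that depends only on $\mu$. Moreover, almost no trajectory, bounded or not, extracts exactly.

*Proof:* All constants in this proof depend only on $d>3$. Consider a bounded trajectory with $\|q(k)\|\le\kappa$ for all $k$, where $\kappa$ is small. We show by induction that $\|\omega\|\le1$.

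Under this hypothesis, $H=2h+O(\kappa h)$ and
$$h'=hX^2\,\frac{1+\|q'\|^2}{1+\|q\|^2}=hX^2+O(\kappa^2h).$$
By Lemma 1, $R-h$ and $R-h'$ are at least $R-d-1>0$. The bracket in (5) exceeds $d^2$ by at least a constant multiple of $h$, which absorbs these errors when $\kappa$ is small. Hence, for some $c_1>0$,
$$\Lambda:=|X-H|\sqrt{\frac{R-h}{R-h'}}\ge d+c_1h .$$

Since $1\le d_j\le d$ and $0\le h\le d+1$, we have $\|XT\|\le d$. By (11), the quantity $\Omega=\|\omega\|\sqrt{R-h}$ satisfies
$$\Omega'\le\frac{d\,\Omega+C_1\kappa h}{d+c_1h}\le\max\Big(\Omega,\frac{C_1\kappa}{c_1}\Big).$$
As $\Omega(0)=0$, the induction closes for small $\kappa$. At each step $|\xi_1|/\sqrt{R-h}$ is multiplied by $\Lambda\ge d>3$. So the initial point is expanding, and $\sigma\le\kappa^{-2}$.

On an unbounded trajectory, eventually $h>d$ and all $|T_j|\ge1$. From then on the SIR is finite and nonincreasing. ■

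The threshold $2$ cannot be lowered.

*Theorem 4:* For all sources and every $\varepsilon>0$, there is a nonempty open set of pairs $(\alpha,\beta)$ with $2-\varepsilon<\mu<2$ for which a nonempty open set of initial points gives bounded trajectories that extract exactly.

*Proof:* Fix $d_*\in(2.9,3)$ with $d_*>3-\varepsilon$. For $d\in[d_*,3]$ let $\varphi(h)=h(d-h)^2$, whose critical value is $\varphi(d/3)=R=4d^3/27$. Let $\psi_1$ and $\psi_2$ be the inverses of $\varphi$ on $[d/3,d]$ and on $[d,d+1]$. Since $R\ge d$, the map $\psi_1$ sends $[d/3,d]$ into $[d/3,d)$. The map $\psi_2$ is increasing, and its iterates increase to $d+1$.

At $d=d_*$ we have $R<d+1$, so we can fix $m$ with $\psi_2^m(d_*/3)>R$. The continuous function
$$d\mapsto\psi_2^m\psi_1^{9m}(d/3)-4d^3/27$$
is then positive at $d_*$ and negative at $3$. At a zero of this function, $d/3$ is periodic under $\varphi$, with multiplier $0$.

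One round of this orbit has $9m+1$ points in $[d/3,d)$ and $m$ points in $(d,d+1)$. At the latter points, $(h-d)^2=\varphi(h)/h\ge\frac19$. Summing over the round,
$$\sum\frac1{d-h}\ge\frac{9m+1}{3}-3m>0 .$$
Keep this $d$ fixed by setting $\alpha=d-1-2\beta\rho_1$. The orbit is a cycle of (3) on the first axis. Since $\prod(d-h)^2=1$, its transverse multipliers are
$$\prod\Big(1-\frac{2\beta(\rho_1-\rho_j)}{d-h}\Big)^2,\qquad j\ge2 .$$
They are below $1$ for small $\beta>0$. So the cycle attracts a neighborhood, and it persists on the first axis for nearby parameters. ■

### C. Approximate extraction

We now show that the ratios in Theorems 2 and 1 are asymptotically the best possible.

*Theorem 5:* There is an absolute constant $C$ such that $\sigma\le1+C/\mu$ whenever $\mu\ge C$.

*Proof:* Let $K$ be a large absolute constant, $d\ge2K$, and $\gamma=K/d$. The constants in $O(\cdot)$ are absolute and independent of $K$. Consider a bounded trajectory with $\|q(k)\|^2\le1-\gamma$ for all $k$.

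Since $u_1^2\ge h/2$, Lemma 1 gives $X^2h\le2(d+1)$. Every step is therefore of one of two kinds:

- An *inner* step has $h\le d/2$, and hence $h\le9/d$.
- An *outer* step has $h>d/2$, and hence $|X|\le3$ and $u_1^2\ge d/4$.

Call an index $j$ *far* if $d-d_j\ge9$. We claim that
$$\|\omega\|^2\le4-2\gamma,\qquad |\omega_j|\le2|q_j|\quad(j\text{ far})\tag{12}$$
holds at time $0$ and after each outer step, and that
$$\|\omega\|^2\le4-\gamma,\qquad |\omega_j|\le3|q_j|\quad(j\text{ far})\tag{13}$$
holds at all times. With $t=H/X$, equation (11) gives
$$\omega'=\frac{T\omega-t(q-q')}{1-t},\qquad \frac{\omega_j'}{q_j'}=\frac{\omega_j/q_j-t(1/T_j-1)}{1-t}.\tag{14}$$

*Inner steps.* Here $1/(2d)\le T_j\le1$, and (13) gives $|t|=O(u_1^2/d)$. Each inner step at least doubles $u_1^2$, so $\sum|t|=O(d^{-2})$ over any run of consecutive inner steps. By (14), such a run increases $\|\omega\|$ by $O(d^{-2})$, and each far ratio $|\omega_j/q_j|$ by $O(d^{-1})$. A run that starts from (12) therefore preserves (13). Also $|X-H|\ge4$.

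*Outer steps.* Put $f=v+q$, $e=q+q'$, and
$$P=4(1+q\cdot v)=4-\|\omega\|^2+\|f\|^2,$$
$$Q=4-\|q-q'\|^2=2(1-\|q\|^2)+2(1-\|q'\|^2)+\|e\|^2 .$$
Then $P\ge\gamma+\|f\|^2$ and $Q\ge4\gamma+\|e\|^2$. Since $H\ge dP/8\ge K/8$, for large $K$ we have
$$H-X\ge dP/16\ge4,\qquad |t|\ge10 .$$

For far $j$ we have $|T_j|\ge2$. So (14) gives
$$|\omega_j'/q_j'|\le\frac{3+\frac32|t|}{|t|-1}\le2 .$$
For the same indices, $|f_j|\le5|q_j|$ and $|XT_jf_j|\le15|q_j'|\le30|e_j|$. For the other indices $|XT_j|\le12$. Hence
$$\|XTf\|\le12\|f\|+30\|e\| .$$

Rewrite (11) as
$$\omega'=q-q'+\frac{g}{H-X},\qquad g=Xe-XTf .$$
The previous bound gives $\|g\|^2=O(P+Q)$. Using $q-q'=2q-e$ and $Tq=e-q$, we find
$$(q-q')\cdot g=X(\|q\|^2-\|q'\|^2)-2X\,e\cdot f+2X\,q\cdot f+e\cdot XTf .$$
Since $q\cdot f=P/4-(1-\|q\|^2)$, each term is $O(P+Q)$. As $dP\ge K$ and $dQ\ge K$,
$$\|\omega'\|^2\le4-Q+O\Big(\frac{P+Q}{dP}\Big)\le4-Q+O\Big(\frac QK\Big)\le4-\frac Q2\le4-2\gamma .$$
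This proves the claim.

At every step $|\xi_1'|\ge4|\xi_1|$, so the initial point is expanding. Therefore $\sigma\le1/(1-\gamma)\le1+2K/d$, and we may take $C=2K$. ■

By Theorems 2 and 5, the supremum of $\sigma$ over all sources and parameters with a given large $\mu$ lies between $1+2/(\mu-1)$ and $1+C/\mu$. For small $\beta$, the same barrier appears as soon as $\alpha$ exceeds $2$.

*Theorem 6:* For all sources and every $\alpha>2$,
$$\limsup_{\beta\to0}\sigma=1 .$$

*Proof:* The lower bound follows from Theorem 1 with $N\to\infty$.

For the upper bound, fix $\gamma\in(0,1)$ and consider a bounded trajectory with $\|q(k)\|^2\le1-\gamma$ for all $k$. Put $d_0=1+\alpha$, so that $\|D-d_0I\|\le2\beta$. In this proof we use (5) with $d_0$ in place of $d$, and $R=4d_0^3/27$. For small $\beta$, Lemma 1 keeps $h$ below a fixed number smaller than $4d_0/3$.

Fix $\lambda\in(3,d_0)$ and $M=8\sqrt R/\gamma$. We choose a small $\theta>0$ first, and then a small $\beta$. Constants in $O(\cdot)$ depend only on $\alpha$. Write
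$$\hat u=u/\|u\|,\qquad \xi=\xi_r\hat u+\xi^\perp\ \text{ with }\xi^\perp\perp\hat u,\qquad \nu=|\xi_r|/\sqrt{R-h}.$$

Small values of $h$ grow geometrically, so we may restart the trajectory and (4) at a time with $h\ge\theta^2$. Divide time into blocks as follows. A block that starts at $k$ ends at $k+1$ if $h(k+1)\ge\theta^2$. Otherwise it ends at the first later time with $h\ge\theta$. We show that each block preserves the inequality
$$\|\xi^\perp\|\le M\nu,\tag{15}$$
which holds initially, and that a block of length $\ell$ multiplies $\nu$ by at least $\lambda^\ell$.

*Blocks of length one.* Here $\hat u'=\pm\hat u+O(\beta/\theta)$, $\;h'=h(d_0-h)^2+O(\beta)$, and
$$\xi'=(d_0-3h)\xi_r\hat u+(d_0-h)\xi^\perp+O(\beta\|\xi\|).$$
By (5) and (15), uniformly as $\beta\to0$,
$$\nu'\ge(d_0-o(1))\nu,\qquad \|(\xi')^\perp\|\le\big((d_0-\theta^2)M+o(1)\big)\nu .$$
Both assertions follow for small $\beta$.

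*Longer blocks.* At the first step, $\|u'\|<\theta\le\|u\|$. Thus $|d_0-h|\le1+2\beta$, which gives $h\ge1$ and then $|d_0-h|\le\theta+2\beta$. For $\beta\le\theta$, equations (4) and (15) yield
$$\xi(k+1)=-2h\xi_r\big(\hat u+O(M\theta)\big).$$
Over the remaining $m=\ell-1$ steps, the squared norms sum to $O(\theta)$. Each Jacobian differs from $D$ by at most three times the current squared norm. Therefore
$$\xi(k+\ell)=-2h\xi_rd^m\big(\tilde u+O(M\theta)\big),\qquad \tilde u=(D/d)^m\hat u,$$
where $h$, $\xi_r$ and $\hat u$ are taken at time $k$.

The matrix $D/d$ fixes the first coordinate and contracts the others. The bound on $q$ at times $k$ and $k+\ell$ then gives $|\tilde u\cdot\hat u(k+\ell)|\ge\gamma/2$. Choose $\theta$ so that the error $O(M\theta)$ is at most $\gamma/4$. It follows that
$$\|\xi(k+\ell)\|\le(8/\gamma)\,|\xi_r(k+\ell)|,\qquad \nu(k+\ell)\ge c\gamma d_0^m\nu(k),$$
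with $c>0$ depending only on $\alpha$. The first inequality implies (15). Moreover $\theta\le h(k+\ell)\le(d_0+1)^{2m}\theta^2$, so $m$ is large when $\theta$ is small. Then $c\gamma d_0^m\ge\lambda^{m+1}$, as required.

The trajectory thus contains an expanding point. Hence $\sigma\le1/(1-\gamma)$ for all small $\beta$, and $\gamma$ was arbitrary. ■

## IV. An example

In place of a simulation, we give a cycle of period four in closed form. Take $B\ge3$, put $L=B+1/B$, and let $A>B$ solve $A-1/A=L$. The linear equations
$$Ap_1-Bp_n=\tfrac12,\qquad (1-A^{-2})p_1+(1-B^{-2})p_n=L$$
have a positive solution. Put $h_0=p_1+p_n$ and $h_1=p_1/A^2+p_n/B^2=h_0-L$. Choose the parameters so that $d_1=A+h_1$ and $d_n=B+h_1$. Then $d_1-h_0=1/A$ and $d_n-h_0=-1/B$, so (2) acts on $(u_1,u_n)$ by
$$(\sqrt{p_1},\sqrt{p_n})\to(\sqrt{p_1}/A,\,-\sqrt{p_n}/B)\to(\sqrt{p_1},\,-\sqrt{p_n})\to\cdots$$

By (7), $M_1M_0$ has determinant $0$ and trace
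$$\Theta=1-4p_1p_n\frac{(A+B)^2(A^2+B^2)}{(AB)^4}.$$
The arithmetic–geometric mean inequality, applied to the second linear equation, gives $4p_1p_n\le AB(B^2+1)/(B^2-1)$. Since $A/B<4/3$, we get $0<1-\Theta\le\frac54\cdot\frac{49}{12}\cdot\frac29<2$. Intermediate sources decay as in Step 3 of Theorem 1. So the cycle is asymptotically stable when $\rho_{n-1}>\rho_n$.

For instance, take two correlated sources and one white noise, with $\rho=(0.9,0.5,0)$, and let $B=10$. The exact formulas round to
$$\eta a\approx9.100,\qquad \eta b\approx0.110,\qquad \Theta\approx0.920 .$$
This $\eta a$ is more than 28 times the bound in [1]. The SIR alternates between about $0.99$ and $0.95$.

## V. Conclusion

The two results of [1] have different limits. Invariant sets with nonempty interior exist for every $\eta a$, provided that $\eta b$ is chosen suitably. Exact extraction from a set of positive measure occurs at values of $\mu$ arbitrarily close to $2$, and never beyond. Past that point, the best sustainable ratio tends to 0 dB as $\mu\to\infty$, and its upper limit is 0 dB as $\eta b\to0$ with $\eta a>2$.

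This barrier concerns the iterates themselves. On the cycles of Theorems 1 and 2, $u_1$ keeps its sign while $u_n$ reverses after half a period. The running mean of the weights therefore extracts the desired source exactly, much as sums of consecutive iterates recover eigenvectors in [11].

Our constructions are local and require a tuned $\eta b$. We have not determined the best constant in Theorem 5.
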